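\documentclass[11pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}

\title{Sharp error asymptotics for finite replica symmetry breaking\\ in deep Boltzmann machines}
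\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-layer Sherrington--Kirkpatrick model with binary spins, of any depth and with any layer proportions, either without external fields or with centred Gaussian ones. Let $A$ be its quenched pressure and $A^{(k)}$ the best value produced by $k$ steps of replica symmetry breaking. We prove that either the replica-symmetric value is exact, or no finite $k$ is exact and $k^4(A^{(k)}-A)$ converges to a positive constant, which we identify. Without fields, the second case occurs precisely above the critical inverse temperature $\beta_c$, and for each fixed $k$ the error is asymptotic, as $\beta\downarrow\beta_c$, to an explicit multiple of $(\beta-\beta_c)^5/(2k+1)^4$. In particular, the one-step formula of Agliari, Albanese, Alemanno and Fachechi strictly overestimates the pressure for every $\beta>\beta_c$, and near $\beta_c$ its error is asymptotically $1/81$ of the replica-symmetric one. The results hold for every connected graph of layers and need no convexity of the covariance.
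\end{abstract}

\tableofcontents

\section{Introduction}

A deep Boltzmann machine (DBM) is a network of binary units arranged in layers, in which only consecutive layers are coupled. With independent Gaussian weights it becomes a spin glass, the multi-layer Sherrington--Kirkpatrick (MSK) model. Its covariance is not a convex function of the layer overlaps, so the classical proofs of the Parisi formula do not apply. The annealed and replica-symmetric (RS) regimes were studied in \cite{ABCM,ACM,Genovese}. Agliari, Albanese, Alemanno and Fachechi \cite{AAAF} then computed the pressure with one step of replica symmetry breaking (1RSB), under the assumption that each overlap concentrates on two values. Their formula is the term $k=1$ of a hierarchy of $k$-RSB formulas, and it is natural to ask how close these come to the true pressure.

The pressure itself is now known. Chen, Issa and Mourrat \cite{CIM} expressed it by an infinite-dimensional sup--inf formula, and Boursier and Mourrat \cite{BM} treated deterministic fields. Balanced models reduce to the one-species SK model \cite{BS,CIM}. For the latter, Zhou \cite{Zhou} proved full replica symmetry breaking near the critical point, and Lopatto \cite{Lop,LopField} proved it in the whole glassy phase. Still for the SK model, formal expansions near the critical point \cite{Parisi,JK} and numerical work at zero temperature \cite{OSS} predict that the $k$-RSB error decays like $k^{-4}$.

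Here we prove this law for the DBM, with its constant. Let $A$ be the limiting pressure and let $A^{(k)}$ be the smallest value of the $k$-RSB formula among all solutions of its self-consistency equations. The fields are assumed to be zero or centred Gaussian. Theorem~\ref{thm:large} states that, unless $A^{(0)}=A$,
\begin{equation}\label{eq:intro1}
\lim_{k\to\infty}k^4\big(A^{(k)}-A\big)=\frac1{1440}\,\min\Big(\int (w\,\dot\mu^2)^{1/5}\,d\tau\Big)^5>0 .
\end{equation}
The minimum runs over the optimal order parameters, $\dot\mu$ is the density of such an order parameter, and $w$ is a weighted third moment of the local susceptibilities. Without fields, \eqref{eq:intro1} applies exactly when $\beta>\beta_c$.

Next, we keep $k$ fixed and let $\beta\downarrow\beta_c$, without fields. Theorem~\ref{thm:critical} gives
\begin{equation}\label{eq:intro2}
A^{(k)}-A\sim\frac{S_2^5S_4^2}{720\,S_3^6}\;\frac{(\beta^2/\beta_c^2-1)^5}{(2k+1)^4},
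\end{equation}
where the $S_j$ are moments of the Perron vector of the architecture. The cases $k=0$ and $k=1$ measure the errors of the two MSK formulas of \cite{AAAF}.

Besides standard facts on the Parisi equation, we use two recent results, both restated below: the formula of \cite{CIM}, and the shape inequalities of \cite{Lop}. The proof of \eqref{eq:intro1} requires to know that optimal order parameters have no gaps and have a strictly positive density. For this step we follow the strategy of \cite{Lop}, from which we also take the weighted measure and the monotone covariances of Section~\ref{sec:onelayer}. It is shown in \cite{Lop} that the mean squared susceptibility first decreases and then increases along a gap; convexity statements for the same function appear in \cite{Pei}. With several layers, each running on its own time scale, we need the stronger differential inequality of Proposition~\ref{prop:ineq}. The other main point is the lower bound in \eqref{eq:intro1}. Since the variational problem is not known to be concave, we obtain it by constructing an explicit improvement of the best $k$-step solution.

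\section{The RSB hierarchy for the DBM}

In Section~\ref{sec:def} we introduce the model and its $k$-RSB pressures. In Section~\ref{sec:exp} we characterize these variationally and derive the expansion used in the rest of the paper.

\subsection{Definitions}\label{sec:def}

\begin{Definition}\label{def:model}
Consider $K\ge2$ layers of $N_1,\dots,N_K$ spins $\sigma^p_i=\pm1$, with $N=\sum_pN_p$ and $N_p/N\to\lambda_p>0$. Let $\Delta$ be a symmetric irreducible $K\times K$ matrix with nonnegative entries, let $\beta>0$ and $x\in[0,\infty)^K$. With independent standard Gaussian variables $J$, set
\[
Z_N=\sum_\sigma\exp\Big(\beta\sum_{p,r}\sqrt{\frac{\Delta_{pr}}{2N}}\sum_{i,j}J^{pr}_{ij}\sigma^p_i\sigma^r_j+\sum_p\sqrt{x_p}\sum_iJ^p_i\sigma^p_i\Big),
\qquad A=\lim_{N\to\infty}\frac1N\E\log Z_N .
\]
The MSK model of \cite{AAAF} is the case $x=0$, $\Delta_{pr}=2\cdot\one_{\{|p-r|=1\}}$.
\end{Definition}

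We write $\ip{a,b}=\sum_p\lambda_pa_pb_p$ and $\one=(1,\dots,1)$. Products, quotients, functions and inequalities of vectors are componentwise. We put
\[
M_{pr}=\beta^2\Delta_{pr}\lambda_r,\qquad \xi(q)=\ip{x,q}+\tfrac12\ip{q,Mq}.
\]
The exponent in $Z_N$ has covariance $N\xi$, up to replacing $\lambda_p$ by $N_p/N$. The matrix $M$ is symmetric for $\ip{\cdot,\cdot}$. We define $\beta_c$ by writing its Perron eigenvalue as $\beta^2/\beta_c^2$, and we let $\omega>0$ be its Perron vector, with $\ip{\one,\omega}=1$. For a vector $\chi$, the matrix $M\operatorname{diag}(\chi)$ is written $M\chi$. We fix $T>1+\max_p(x+M\one)_p$.

\begin{Definition}
A \emph{path} is a bounded, nondecreasing, right-continuous map from $[0,1)$ to $[0,\infty)$ or to $[0,\infty)^K$. For a scalar path $t\le T$ let $m(s)=\Leb\{v:t(v)\le s\}$. Let $u(s,y)$ and $X_s$ solve
\[
\partial_su+\tfrac12\big(u''+m\,u'^2\big)=0,\quad u(T,y)=\log\cosh y;\qquad dX_s=m\,u'(s,X_s)\,ds+dW_s,\quad X_0=0 .
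\]
Here $W$ is a Brownian motion, and a prime on a function of $(s,y)$ means $\partial_y$. We write $\E_s[f]=\E f(s,X_s)$ and $C=u''$, and we define
\[
\psi(t)=\tfrac T2-u(0,0),\qquad \Gamma(s)=\E_s[u'^2],\qquad \chi(s)=\E_s[C^2],\qquad D(s)=\E_s[C'^2],\qquad G(s)=\E_s[C^3].
\]
For a vector path $t$, the objects built from $t_p$ carry the index $p$, and $\Gamma(c)=(\Gamma_p(c_p))_p$ for $c\in[0,T]^K$. We write $\Gamma_t$ when the path has to be specified.
\end{Definition}

\begin{Remark}\label{rem:facts}
For $s\ge\sup t$ we have $u=\log\cosh y+(T-s)/2$, so enlarging $T$ changes neither $\psi$ nor $\Gamma$. The following facts are standard \cite{AC,JT}; see also \cite[Section 2]{Lop}, \cite[Lemma 3.1]{CIM0} and \cite[Lemma 2.2]{AL}.

The function $u$ is even in $y$, and $0<C\le1-u'^2$. Its $y$-derivatives of positive order are continuous and bounded uniformly in $m$. They and $u$ are uniformly Lipschitz in $m\in L^1$. Note that $\|m-\tilde m\|_1=\|t-\tilde t\|_1$.

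We call $\E_s[f]$ a \emph{moment} if $f$ is a polynomial in $u',u'',\dots$. Every moment is Lipschitz in $(s,m)$. Its $s$-derivative is $\E_s[f_0]+m(s)\E_s[f_1]$, where the polynomials $f_0,f_1$ depend only on $f$. They are computed by It\^o's formula, with the generator $\cL=\partial_s+\frac12\partial_y^2+mu'\partial_y$. From $\cL u'=0$, $\cL C=-mC^2$ and $\cL C'=-3mCC'$ one finds
\begin{equation}\label{eq:moments}
\Gamma'=\chi,\qquad \chi'=D-2mG,\qquad D'-2mG'=\Omega:=\E_s\big[C''^2-12mCC'^2+6m^2C^4\big].
\end{equation}
In particular $\Gamma(0)=0$ and $0<\Gamma'\le1-\Gamma$, so $\Gamma(s)\le1-e^{-s}$. Also $D(s)>0$ for $s>0$, because $X_s$ has a positive density and $C$ is not constant in $y$.
\end{Remark}

\begin{Definition}
Let $\cQ_\infty$ be the set of paths with values in $[0,1]^K$, and $\cQ_k$ the subset of those taking at most $k+1$ values. The \emph{field path} of $q\in\cQ_\infty$ is $t=x+Mq$. We call $q$ a \emph{solution} if it satisfies the self-consistency equation $q=\Gamma_t\circ t$. We set
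\[
\cP(q)=\log2+\tfrac12\xi(\one)-\sum_p\lambda_p\psi(t_p)+\frac14\int_0^1\ip{q,Mq}\,dv,
\qquad
A^{(k)}=\min\{\cP(q):q\in\cQ_k\text{ is a solution}\}.
\]
A solution is \emph{optimal} if $\cP(q)=A$.
\end{Definition}

The minimum exists, and so do optimal solutions, by Proposition~\ref{prop:var} below.

\begin{Remark}\label{rem:source}
For the MSK model, let $q=q_1$ on $[0,\theta)$ and $q=q_2$ on $[\theta,1)$. Put $t_a^p=2\beta^2(\lambda_{p-1}q_a^{p-1}+\lambda_{p+1}q_a^{p+1})$, with $\lambda_0=\lambda_{K+1}=0$. If $\E_a$ averages a standard Gaussian variable $g_a$, the Cole--Hopf transform gives
\begin{equation}\label{eq:1rsb}
\begin{split}
\cP(q)=\log2&+\sum_p\frac{\lambda_p}\theta\,\E_1\log\E_2\cosh^\theta\Big(g_1\sqrt{t_1^p}+g_2\sqrt{t_2^p-t_1^p}\Big)\\
&+\beta^2\sum_{p<K}\lambda_p\lambda_{p+1}\big[1+\theta q_1^pq_1^{p+1}+(1-\theta)q_2^pq_2^{p+1}\big]-\frac12\sum_p\lambda_pt_2^p .
\end{split}
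\end{equation}
This is the 1RSB pressure of \cite[Theorem 2]{AAAF}, and $q=\Gamma_t\circ t$ is the system of \cite[Corollary 2]{AAAF}. The formula printed there has a second factor $\lambda_p$ in the first sum and the opposite sign in the last one. We read both as misprints, since \eqref{eq:1rsb} is the version that reduces to the RS formula of that paper when $q_1=q_2$.
\end{Remark}

\begin{Proposition}[{\cite[Theorem 1.1 and Proposition 2.2]{CIM}}]\label{prop:CIM}
The map $\psi$ is convex on scalar paths. The limit $A$ exists and equals $\log2+\frac12\xi(\one)-\sup_{\cQ_\infty}\cH$, where
\[
\cH(q)=\cI(q)+\frac12\int_0^1\xi(q)\,dv,\qquad
\cI(q)=\inf_{t\text{ path}}\Big\{\sum_p\lambda_p\psi(t_p)-\frac12\int_0^1\ip{q,t}\,dv\Big\}.
\]
\end{Proposition}

The two paths in the formula of \cite{CIM} are our $\lambda q$ and $t/2$, and its time parameter is $1/2$. The supremum there also includes paths exceeding $1$, but these have $\cI=-\infty$ because $\psi(t)\le\frac12\int t$. The convexity of $\psi$ was also proved by Ho \cite{Ho}.

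\subsection{Expansion of the pressure}\label{sec:exp}

For a compactly supported function $\eta$ we write $|\eta|_*=\sup_s|\int_s^\infty\eta|$. When $\eta$ oscillates rapidly, or has a short support, this norm is much smaller than $\|\eta\|_2$. The next lemma says that in such directions the second variation of $\psi$ is local.

\begin{Lemma}\label{lem:exp}
Let $t,\tilde t\le T$ be scalar paths, and let $\eta(s)=\int_s^T(\tilde m-m)$ on $[0,T]$. Then $\|\Gamma_{\tilde t}-\Gamma_t\|_\infty=O(|\eta|_*)$ and
\begin{equation}\label{eq:psi}
\psi(\tilde t)-\psi(t)=\frac12\int_0^1\!\int_{t(v)}^{\tilde t(v)}\Gamma(s)\,ds\,dv-\frac12\int_0^TG\eta^2\,ds+O\big(\|\eta\|_2|\eta|_*+\|\tilde t-t\|_1\|\eta\|_2^2\big).
\end{equation}
Here $\Gamma$ and $G$ refer to $t$, and the constants depend only on $T$.
\end{Lemma}

\begin{proof}
Put $h=\tilde m-m=-\partial_s\eta$. In the computations below, all objects, including $m$, refer to the distribution function $m+\theta h$, with $\theta\in[0,1]$.

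If $\cL g=-f$ on $[0,r]$, then $g(s,y)=\E[g(r,X_r)+\int_s^rf\mid X_s=y]$. The drift of $X$ has bounded derivatives, so $g$ and its first $j$ derivatives in $y$ are controlled by those of $f$ and $g(r,\cdot)$. Applied to difference quotients, this shows that $u_1=\partial_\theta u$ and $u_2=\partial_\theta^2u$ exist, together with their $y$-derivatives. They vanish at $s=T$ and solve
\[
\cL u_1=-\tfrac12hu'^2,\qquad \cL u_2=-2hu'u_1'-mu_1'^2 .
\]
In particular $u_1(0,0)=\frac12\int h\Gamma$.

Write $u_1=\frac12\eta u'^2+\phi$. Since $\cL(u'^2)=C^2$, we have $\cL\phi=-\frac12\eta C^2$. With $\eta_1(s)=\int_s^T\eta$, it follows that
\[
\cL\big(\phi-\tfrac12\eta_1C^2\big)=-\tfrac12\eta_1\big(C'^2-2mC^3\big).
\]
Hence $\phi$, $\phi'$ and $\phi''$ are uniformly $O(|\eta|_*)$.

Now $u_2(0,0)=\int\E_s[2hu'u_1'+mu_1'^2]\,ds$, with $u_1'=\eta u'C+\phi'$. We integrate the terms containing $h$ by parts, using
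\[
\tfrac d{ds}\E_s[u'^2C]=\E_s[C^3-mu'^2C^2+2u'CC'],\qquad
\tfrac d{ds}\E_s[u'\phi']=\E_s[C\phi''-\eta u'CC'-mu'C\phi'].
\]
The boundary terms vanish because $\eta(T)=0$ and $u'(0,0)=0$. We obtain
\[
u_2(0,0)=\int_0^T\big(\eta^2G+2\eta\,\E_s[C\phi'']+m\,\E_s[\phi'^2]\big)ds=\int_0^T\eta^2G\,ds+O(\|\eta\|_2|\eta|_*).
\]
As $\theta$ varies, $G$ changes by $O(\|h\|_1)$. Taylor's formula in $\theta$ and the identity $\int h\Gamma=-\int_0^1\int_{t(v)}^{\tilde t(v)}\Gamma$ give \eqref{eq:psi}.

For the bound on $\Gamma$, fix $r$ and let $\cL g=0$ with $g(r,\cdot)=u'(r,\cdot)^2$. Then $\Gamma(r)=g(0,0)$, and
\begin{align*}
\partial_\theta\Gamma(r)&=2\E_r[u'u_1']+\int_0^r\E_s[(hu'+mu_1')g']\,ds\\
&=2\E_r[u'\phi']+\int_0^r\big(m\,\E_s[\phi'g']+\eta\,\E_s[Cg'']\big)ds .
\end{align*}
The second line follows by integrating by parts with $\frac d{ds}\E_s[u'g']=\E_s[Cg''-mu'Cg']$. The function $s\mapsto\E_s[Cg'']$ is bounded and Lipschitz, since $\cL(Cg'')$ is bounded. One more integration by parts gives $\partial_\theta\Gamma(r)=O(|\eta|_*)$.
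\end{proof}

By \eqref{eq:psi}, the derivative of $\psi$ at $t$ is $\frac12\Gamma_t\circ t$. By convexity, the infimum defining $\cI(\Gamma_t\circ t)$ is therefore attained at $t$. Thus, for every vector path $t$,
\begin{equation}\label{eq:G}
\cG(t):=\cH(\Gamma_t\circ t)=\sum_p\lambda_p\psi(t_p)+\frac12\int_0^1\big[\xi(\Gamma_t\circ t)-\ip{\Gamma_t\circ t,t}\big]dv .
\end{equation}
For a solution $q$ with field path $t$, this gives $\cP(q)=\log2+\frac12\xi(\one)-\cH(q)$ and $\cH(q)=\cG(t)$.

\begin{Proposition}\label{prop:var}
For $0\le k\le\infty$, the maximum of $\cH$ on $\cQ_k$ is attained at a solution. Consequently
\[
A^{(k)}=\log2+\tfrac12\xi(\one)-\max_{\cQ_k}\cH,\qquad A^{(0)}\ge A^{(1)}\ge\dots\ge A^{(\infty)}=A .
\]
\end{Proposition}

\begin{proof}
The set $\cQ_k$ is compact in $L^1$ and $\cH$ is upper semicontinuous. Among the maximizers, choose $q$ that maximizes $\int v\ip{\one,q(v)}dv$. Let $t=x+Mq$ and $\bar q=\Gamma_t\circ t$. The path $\bar q$ is constant wherever $q$ is, so the segment from $q$ to $\bar q$ lies in $\cQ_k$.

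The function $L(\hat q)=\cI(\hat q)+\frac12\int\ip{\hat q,t}$ is concave. It is at most $\sum_p\lambda_p\psi(t_p)$, with equality at $\bar q$. Moreover,
\[
\cH(\hat q)-\cH(q)=L(\hat q)-L(q)+\frac14\int\ip{\hat q-q,M(\hat q-q)} .
\]
Taking $\hat q=q+\epsilon(\bar q-q)$ and $\epsilon\downarrow0$ shows that $L(q)=L(\bar q)$. So $t$ attains the infimum in $\cI(q)$. Comparing $t$ with $t+\epsilon\hat t$ and with $(1-\epsilon)t$, we find that $\int\ip{\bar q-q,\hat t}\ge0$ for every path $\hat t$, with equality for $\hat t=t$. Hence
\[
\cH(\bar q)-\cH(q)=\frac14\int\ip{\bar q-q,(x+M\bar q)-t}\ge0,
\]
and $\bar q$ is a maximizer too. Also $\int_v^1(\bar q_p-q_p)\ge0$ for all $v$ and $p$. Integrating in $v$ gives $\int v\ip{\one,\bar q-q}dv\ge0$, with equality only if $\bar q=q$. The choice of $q$ forces $\bar q=q$.
\end{proof}

\begin{Definition}
Given a solution with field path $t$ and $\Gamma=\Gamma_t$, its \emph{defect} and its \emph{potential} on $[0,T]^K$ are
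\[
F(c)=x+M\Gamma(c)-c,\qquad U(c)=\xi(\Gamma(c))-\ip{\Gamma(c),c}+\sum_p\lambda_p\int_0^{c_p}\Gamma_p .
\]
Note that $F$ vanishes on the range of $t$, and that $\partial_pU=\lambda_p\chi_pF_p$.
\end{Definition}

\begin{Proposition}\label{prop:master}
Let $t$ be the field path of a solution, let $\tilde t$ be a path in $[0,T]^K$, and let $\eta_p(s)=\int_s^T(\tilde m_p-m_p)$. Then
\begin{equation}\label{eq:master}
\begin{split}
\cG(\tilde t)-\cG(t)={}&\frac12\int_0^1\big[U(\tilde t)-U(t)\big]dv-\frac12\sum_p\lambda_p\int_0^TG_p\eta_p^2\,ds\\
&+O\big(\|\eta\|_2|\eta|_*+\|\tilde t-t\|_1\|\eta\|_2^2+|\eta|_*\|F(\tilde t)\|_1\big),
\end{split}
\end{equation}
with a constant depending only on $T$ and $K$.
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:exp}, $\Gamma_{\tilde t}\circ\tilde t=\Gamma(\tilde t)+d$ with $\|d\|_\infty=O(|\eta|_*)$. The integrand in \eqref{eq:G} for $\tilde t$ is then
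\[
\xi(\Gamma(\tilde t))-\ip{\Gamma(\tilde t),\tilde t}+\ip{d,F(\tilde t)}+\tfrac12\ip{d,Md}.
\]
It remains to apply \eqref{eq:psi} in each layer and to use $|\eta|_*=O(\|\eta\|_2)$.
\end{proof}

\section{The order parameter of the DBM}

In this section we describe the optimal solutions. Section~\ref{sec:onelayer} contains an inequality for a single layer. In Section~\ref{sec:frsb} we use it twice, first to exclude gaps and then to show that the density is positive.

\subsection{A one-layer inequality}\label{sec:onelayer}

Fix a scalar path and a time $s>0$ with $m=m(s)>0$. Write the density of $X_s$ as $e^{mu-V}$, and define the following odd functions of $y$:
\[
z=-\frac{C'}{2C},\qquad b=mu',\qquad a=z-b,\qquad R=za'-a'',\qquad P=V' .
\]

\begin{Lemma}[{\cite[Propositions 3.1 and 4.1]{Lop}}]\label{lem:shape}
For $y\ge0$,
\[
0\le b\le z\le1,\qquad 0\le a'\le1,\qquad 0\le R\le3,\qquad P'\ge1/s,\qquad P''\le0 .
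\]
\end{Lemma}

In the notation of \cite{Lop}, $a'=Q$ and $2R=H_x$, and time is rescaled from $[0,T]$ to $[0,1]$.

Let $\nu$ be the probability measure with density $\rho$ proportional to $C^2e^{mu-V}$. Set
\[
n=-\rho'/\rho=4a+3b+P,\qquad \Phi=2z^2-b',\qquad \bar\Phi=\nu[\Phi].
\]
By Lemma~\ref{lem:shape}, $\rho$ has Gaussian tails, $z,z',z''$ and $P'$ are bounded, and $P''$ is integrable. This justifies all the integrations by parts $\nu[g']=\nu[ng]$ made below. For instance, $\nu[b']=\nu[nb]$ and \eqref{eq:moments} give
\begin{equation}\label{eq:Phibar}
\frac{D-2mG}{2\chi}=\bar\Phi=\nu\big[2a^2-b^2-bP\big].
\end{equation}

\begin{Proposition}\label{prop:ineq}
If $s>0$ and $m(s)>0$, then, with $\chi'=D-2mG$,
\begin{equation}\label{eq:key}
\frac\Omega\chi-\Big(\frac{\chi'}\chi\Big)^2-\Big(\frac{\chi'}\chi\Big)_+^2\ \ge\ \frac{\Cov_\nu(\Phi,y^2)}{2s^2}\ >\ 0 .
\end{equation}
In particular, on an interval where $m$ is a positive constant, $\log\chi$ is strictly convex, and $(1/\chi)''<0$ wherever $\chi'\ge0$.
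\end{Proposition}

\begin{proof}
Pointwise inequalities are meant for $y\ge0$. This suffices, since the integrands we bound are even.

\emph{Step 1: a kernel.} From $b''=-2zb'$ we get $\Phi'=z(4a'+6b')$, which is positive for $y>0$. Hence the covariance in \eqref{eq:key} is positive. Define
\[
\vartheta(y)=\frac1{\rho(y)}\int_y^\infty(\Phi-\bar\Phi)\,d\nu,\qquad \cS g=(ng-g')' .
\]
The function $\vartheta$ is odd, and integration by parts gives
\begin{equation}\label{eq:stein}
\Cov_\nu(\Phi,g)=\nu[\vartheta g'],\qquad \nu[\Phi'g]=\nu[\vartheta\,\cS g].
\end{equation}
A direct computation yields
\begin{equation}\label{eq:table}
\begin{aligned}
\cS a&=R+7aa'+2ba'+3ab'+(Pa)',\\
\cS b&=4ba'+6ab'+8bb'+(Pb)',\\
\cS P&=2PP'-P''+4(Pa)'+3(Pb)'.
\end{aligned}
\end{equation}
In particular $\frac34\cS z\ge\frac34z(6a'+8b')\ge\Phi'$. An even function with zero mean that is nondecreasing on $[0,\infty)$ has a nonnegative $\nu$-integral over $[y,\infty)$ for every $y\ge0$. Applying this to $\Phi-\bar\Phi$ and to $\frac34(nz-z')-\Phi+\bar\Phi$, we get
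\begin{equation}\label{eq:theta}
0\le\vartheta\le\tfrac34z .
\end{equation}

\emph{Step 2: an identity.} Let $\Theta=\frac12\big(\Omega/\chi-(\chi'/\chi)^2\big)$. Since $C''/C=4z^2-2z'$,
\[
\Theta=\nu\big[2(2z^2-z')^2-24z^2b'+3b'^2\big]-2\bar\Phi^2 .
\]
Using $z''=za'-R-2zb'$, one checks that the integrand equals
\[
\tfrac12\Phi''-3z\Phi'+2\Phi^2+\Phi a'+2zR .
\]
We have $\nu[\Phi'']=\nu[n\Phi']$ and $\frac12n-3z=\frac12P-a-\frac32b$. By \eqref{eq:table},
\[
\cS\big(\tfrac12P-a-\tfrac32b\big)+2\Phi'=aa'-R+Y,\qquad\text{where}\quad Y=PP'+(Pa)'-\tfrac12P''\ge PP' .
\]
Therefore \eqref{eq:stein} gives
\begin{equation}\label{eq:Theta}
\Theta=\nu[\Phi a']+\nu[(2z-\vartheta)R]+\nu[\vartheta(aa'+Y)] .
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
\Theta\ge2\bar\Phi_+^2+\tfrac12\nu[\vartheta PP'].
\end{equation}
This implies \eqref{eq:key}, because $PP'\ge y/s^2$ and $\nu[\vartheta y]=\frac12\Cov_\nu(\Phi,y^2)$.

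\emph{Step 3: the case $\bar\Phi\ge0$.} By \eqref{eq:stein}, $\nu[\Phi a']=\bar\Phi\,\nu[a']+\nu[\vartheta(za'-R)]$. So \eqref{eq:theta} and \eqref{eq:Theta} give $\Theta\ge\bar\Phi\,\nu[a']+\nu[\vartheta PP']$. By \eqref{eq:Phibar}, $\nu[a']=\nu[na]\ge4\nu[a^2]\ge2\bar\Phi$, and \eqref{eq:goal} follows.

\emph{Step 4: the case $\bar\Phi<0$.} The identity $\nu[(ba')']=\nu[nba']$ can be written as
\[
\nu[\Phi a']+\nu[bR]=\nu\big[a'(2a^2+ab-Pb)\big].
\]
Since $2z-b-\vartheta\ge0$, it follows from \eqref{eq:Theta} that
\begin{equation}\label{eq:step4}
\Theta\ge\nu[\vartheta Y]-\nu[Pba'] .
\end{equation}
Put $I_1=\nu[zP'b]$ and $I_2=\nu[zPb']$. By \eqref{eq:table}, $4Y\ge\cS P-3(Pb)'+2PP'$. Then \eqref{eq:stein} and \eqref{eq:theta} give
\[
4\nu[\vartheta Y]\ge4\nu[Pza']+6I_2-\tfrac94(I_1+I_2)+2\nu[\vartheta PP'] .
\]
In view of \eqref{eq:step4} and $z\ge b$, it remains to show that $3I_1\le5I_2$.

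Let $\Xi=bP'-Pb'$, so that $\Xi'=bP''+2zPb'$ and $\nu[z\Xi]=I_1-I_2$. As $n=3z+a+P$, the identity $\nu[n\Xi]=\nu[\Xi']$ reads
\[
3I_1-5I_2=\nu[bP'']-\nu[(a+P)\Xi].
\]
Let $\Xi_0(y)=\int_0^ybP''$. Then $\Xi\ge\Xi_0$, $\Xi_0\le0$ and $0\le a+P\le n$. Hence $\nu[(a+P)\Xi]\ge\nu[n\Xi_0]=\nu[bP'']$, as required.

Finally, $\chi''=\Omega$ where $m$ is constant, which gives the last assertion.
\end{proof}

\subsection{Full RSB solution}\label{sec:frsb}

On a gap, $\chi_p$ may increase in some layers and decrease in others. The next lemma provides test vectors that handle all these cases together.

\begin{Lemma}\label{lem:V}
There is a map $V=(V_-,V_+):\R\to(0,\infty)^2$ with the following properties.
\begin{itemize}
\item[(i)] $V(\ell)\cdot V(\ell')\ge1$ for all $\ell,\ell'\in\R$.
\item[(ii)] Suppose that $m$ is a positive constant on $(c^-,c^+)$. Let $\bar\chi$ be the mean of $\chi$ on this interval, $\chi^\pm=\chi(c^\pm)$ and $\ell=\log(\chi^+/\chi^-)$. Then
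\[
\frac{\bar\chi}{\chi^-}V_-(\ell)^2+\frac{\bar\chi}{\chi^+}V_+(\ell)^2<1 .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\varphi(h)=h/(e^h-1)$ and $E(h)=\int_0^1(1-r)e^{hr}dr$. For $h\ge0$ define
\[
V(h)=\big(\sqrt{E(-h)},\sqrt{E(h)}\big),\qquad V(-h)=\big(\varphi(-h)\sqrt{E(-h)},\,\varphi(h)\sqrt{E(h)}\big).
\]
We have the elementary identities
\begin{equation}\label{eq:phiE}
\varphi(-h)E(-h)+\varphi(h)E(h)=1,\qquad \varphi'(h)=-\varphi(h)\varphi(-h)E(-h).
\end{equation}
The first says that $V(\ell)\cdot V(-\ell)=1$. Differentiating it and using the second gives $V'(\ell)\cdot V(-\ell)=0$ for $\ell>0$, and then also for $\ell<0$.

The function $E$ increases. The functions $\varphi$ and $\varphi E$ decrease, the latter being the mean of $1-r$ under the weight $e^{hr}$. So $V_-$ decreases and $V_+$ increases on $\R$. For $\ell\ne0$,
\[
V'(\ell)\cdot V(\ell')=V_+'(\ell)\,V_-(\ell')\Big[\frac{V_+}{V_-}(\ell')-\frac{V_+}{V_-}(-\ell)\Big].
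\]
This is nonpositive for $\ell<-\ell'$ and nonnegative for $\ell>-\ell'$. Thus $V(\ell)\cdot V(\ell')$ is smallest at $\ell=-\ell'$, which proves (i).

For (ii), suppose first that $\ell=-h\le0$. Strict convexity of $\log\chi$ gives $\bar\chi<\chi^-/\varphi(-h)=\chi^+/\varphi(h)$.

Suppose now that $\ell=h>0$, and let $L$ be the affine function equal to $1/\chi$ at $c^\pm$. At an interior critical point of $1/\chi-L$ we have $\chi'>0$, hence $(1/\chi)''<0$. So $1/\chi-L$ has no interior local minimum, and $1/\chi>L$ on $(c^-,c^+)$. Averaging $\chi<1/L$ gives $\bar\chi<\chi^-\varphi(-h)=\chi^+\varphi(h)$.

In both cases (ii) follows from \eqref{eq:phiE}.
\end{proof}

\begin{Proposition}\label{prop:nogap}
The field path $t$ of an optimal solution is continuous. If $x=0$, then $t(0)=0$. If $t$ is a constant $c$, then the spectral radius of $M\chi(c)$ is at most $1$.
\end{Proposition}

\begin{proof}
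Suppose that $t$ jumps from $c^-$ to $c^+$ at $v_0\in(0,1)$. Put $d=\Gamma(c^+)-\Gamma(c^-)$, so that $c^+-c^-=Md$. Each $\Gamma_p$ is strictly increasing and $M$ is irreducible, so all components of $d$ and of $c^+-c^-$ are positive. Also $m_p=v_0$ on $(c_p^-,c_p^+)$.

Let $c^-\le c\le c^+$. Replacing $t$ by $c$ on $[v_0,v_0+\epsilon)$, or on $[v_0-\epsilon,v_0)$, produces a path $\tilde t$. By optimality and \eqref{eq:master},
\[
0\ge\cG(\tilde t)-\cG(t)=\tfrac\epsilon2\big(U(c)-U(c^\pm)\big)+o(\epsilon).
\]
Thus both $c^-$ and $c^+$ maximize $U$ on the box. Since $\partial_pU=\lambda_p\chi_pF_p$ and $F(c^\pm)=0$, a second-order expansion in the direction $\mp y/\chi(c^\pm)$ gives
\begin{equation}\label{eq:stab}
\ip{y,My}\le\ip{y,y/\chi(c^\pm)}\qquad\text{for all }y\in[0,\infty)^K .
\end{equation}
Let $\ell_p$ and $\bar\chi_p=d_p/(c_p^+-c_p^-)$ be as in Lemma~\ref{lem:V}. Put $W_{pr}=\lambda_pd_pM_{pr}d_r\ge0$, so that $\sum_rW_{pr}=\lambda_pd_p^2/\bar\chi_p$. We apply \eqref{eq:stab} with $y_p=d_pV_\pm(\ell_p)$ and add the two inequalities. Lemma~\ref{lem:V} gives
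\[
\sum_{p,r}W_{pr}\le\sum_{p,r}W_{pr}\,V(\ell_p)\cdot V(\ell_r)\le\sum_{p,r}W_{pr}\Big[\frac{\bar\chi_p}{\chi_p^-}V_-(\ell_p)^2+\frac{\bar\chi_p}{\chi_p^+}V_+(\ell_p)^2\Big]<\sum_{p,r}W_{pr},
\]
a contradiction.

If $x=0$ and $t(0)\ne0$, take $c^-=0$ and $c^+=t(0)$. As above $d>0$, and a modification on $[0,\epsilon)$ gives \eqref{eq:stab} at $c^+$. On $(0,c_p^+)$ we have $m_p=0$ and $\chi_p'=D_p>0$, so $\bar\chi_p<\chi_p^+$. This contradicts \eqref{eq:stab} with $y=d$.

If $t\equiv c$, a modification on $[1-\epsilon,1)$ gives \eqref{eq:stab} at $c$. We apply it to $\chi(c)$ times the Perron vector of $M\chi(c)$.
\end{proof}

\begin{Corollary}\label{cor:betac}
Let $x=0$. If $\beta\le\beta_c$, the only solution is $q=0$. If $\beta>\beta_c$, no optimal solution is constant. As $\beta\downarrow\beta_c$, the field paths of all solutions are uniformly $O(\beta-\beta_c)$.
\end{Corollary}

\begin{proof}
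For any solution, $c=t(1-)$ satisfies $c\le M(\one-e^{-c})\le M(c-\frac12e^{-T}c^2)$. Pairing with $\omega$ gives
\[
\tfrac12e^{-T}\ip{\omega,c^2}\le(1-\beta_c^2/\beta^2)\ip{\omega,c}.
\]
This proves the first and third claims. By Proposition~\ref{prop:nogap}, a constant optimal solution has $t=0$. Then $\chi(0)=\one$, and the same proposition gives $\beta\le\beta_c$.
\end{proof}

\begin{Proposition}\label{prop:density}
Let $q$ be a non-constant optimal solution, with field path $t$. Let $\mu$ be the distribution function of $v\mapsto\ip{\one,t(v)}$, and let $[\tau_-,\tau_+]$ be the closure of the range of this map. Then $\tau_-<\tau_+$, and the closure of the range of $t$ is a smooth curve $\gamma:[\tau_-,\tau_+]\to[0,T)^K$ with $\ip{\one,\gamma(\tau)}=\tau$ and $\dot\gamma>0$. On $[\tau_-,\tau_+)$,
\begin{equation}\label{eq:mu}
\mu=\frac{\ip{\dot\gamma^3,D(\gamma)}}{2w},\qquad\text{where}\quad w:=\ip{\dot\gamma^3,G(\gamma)}>0 .
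\end{equation}
The right side is smooth on $[\tau_-,\tau_+]$, and its derivative, denoted by $\dot\mu$, is strictly positive on this closed interval.
\end{Proposition}

For one species, \eqref{eq:mu} and the smoothness argument are those of \cite{AC,Lop}, and positivity of the density is proved in \cite{LopField} in a deterministic field.

\begin{proof}
\emph{Regularity.} The path $t$ is continuous and monotone, and it is not constant because $q=\Gamma\circ t$. So $\gamma$ is well defined, nondecreasing and Lipschitz. With $g=\Gamma(\gamma)$ we have $\gamma=x+Mg$, hence $\dot\gamma=M\chi(\gamma)\dot\gamma$ almost everywhere. Thus $\dot\gamma$ is the normalized Perron vector of $M\chi(\gamma)$, which is positive and depends smoothly on $\chi(\gamma)$. It follows that $\dot\gamma$ is positive and Lipschitz, and that $m_p(\gamma_p(\tau))=\mu(\tau)$.

By the symmetry of $M$, $\ip{\dot g,\gamma^{(j)}}=\ip{\dot\gamma,g^{(j)}}$ wherever the $j$-th derivatives exist. For $j=2$ this says $\ip{\dot\gamma^3,\chi'(\gamma)}=0$. By \eqref{eq:moments} we get \eqref{eq:mu} almost everywhere, and then on $[\tau_-,\tau_+)$ by right-continuity.

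So $\dot\gamma$ and $\mu$ are smooth functions of moments evaluated along $\gamma$. If all these moments are $C^j$ in $\tau$, then so are their derivatives, by Remark~\ref{rem:facts}. By induction they are smooth on the closed interval.

\emph{Positivity.} For $j=3$ the symmetry relation reads $\ip{\one,3\chi'\dot\gamma^2\ddot\gamma+\chi''\dot\gamma^4}=0$, where $\chi''=\Omega-2G\dot\mu/\dot\gamma$. Fix $\tau$, and set
\[
\kappa=\frac{\dot\gamma\chi'}\chi,\qquad y=\frac{\ddot g}{\dot g},\qquad \Pi_{pr}=\frac{M_{pr}\dot g_r}{\dot\gamma_p},\qquad (f,f')=\sum_p\lambda_p\dot g_p\dot\gamma_pf_pf'_p .
\]
The matrix $\Pi$ is stochastic, and it is symmetric for $(\cdot,\cdot)$. Also $\ddot\gamma/\dot\gamma=\Pi y=y-\kappa$. Hence
\[
2w\dot\mu=(\one,\dot\gamma^2\Omega/\chi)+3(\kappa,y)-3(\kappa,\kappa).
\]
We claim that $\dot\gamma^2\Omega/\chi>\kappa^2+\kappa_+^2$ in every layer. There are three cases.
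\begin{itemize}
\item If $\tau<\tau_+$ and $\gamma(\tau)\ne0$, then $\gamma(\tau)>0$ by irreducibility, and $\mu(\tau)>0$ by \eqref{eq:mu}. So \eqref{eq:key} applies.
\item As $\tau\uparrow\tau_+$, the covariance in \eqref{eq:key} converges to that of $2\tanh^2y-\mu(\tau_+-)\cosh^{-2}y$ and $y^2$, which is positive. This gives the claim at $\tau_+$.
\item If $\gamma(\tau)=0$, then $\mu=0$, $\kappa=0$ and $\Omega=4(z'C)^2(0,0)$. By continuity, $z'\ge0$ and $(z'\sqrt C)'=-R\sqrt C\le0$ hold at $s=0$ for $y\ge0$. If $z'(0,0)$ were zero, $C(0,\cdot)$ would be a positive constant, contradicting $|u'|\le1$. So $\Omega>0$.
\end{itemize}
Writing $\kappa=\kappa_+-\kappa_-$ and $\|f\|^2=(f,f)$, we deduce that
\[
2w\dot\mu>3(\kappa,y)-\|\kappa_+\|^2-2\|\kappa_-\|^2 .
\]
Since $\kappa=(1-\Pi)y$ and $1-\Pi$ is positive semidefinite, $(\kappa,y)\ge2(\kappa,f)-\|f\|^2+(f,\Pi f)$ for every $f$. Choose $f=\frac13\kappa_+-\frac23\kappa_-$. The entries of $\Pi$ are nonnegative and its norm is $1$, so
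\[
(f,\Pi f)\ge-\tfrac49(\kappa_+,\Pi\kappa_-)\ge-\tfrac29\big(\|\kappa_+\|^2+\|\kappa_-\|^2\big).
\]
Also $2(\kappa,f)-\|f\|^2=\frac59\|\kappa_+\|^2+\frac89\|\kappa_-\|^2$. Thus $3(\kappa,y)\ge\|\kappa_+\|^2+2\|\kappa_-\|^2$, and $\dot\mu>0$.
\end{proof}

\section{The error of the $k$-RSB solution}

We now compute $A^{(k)}-A$, first for $k\to\infty$ at fixed temperature (Section~\ref{sec:large}) and then for fixed $k$ near the critical point (Section~\ref{sec:crit}).

Both computations involve the Bernoulli polynomial $B(r)=r^2-r+\frac16$, which has $\int_0^1B=0$ and $\int_0^1B^2=\frac1{180}$. Two integrations by parts give $\int_0^1gB=\frac1{12}\int_0^1g''r^2(1-r)^2dr$. By the Cauchy--Schwarz inequality and scaling,
\begin{equation}\label{eq:720}
g''\ge c\ge0\ \text{ on an interval of length }\delta\quad\Longrightarrow\quad\int g^2\ge\frac{c^2\delta^5}{720}\ \text{ on that interval}.
\end{equation}

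\subsection{Many steps}\label{sec:large}

\begin{Definition}
For a non-constant optimal solution $q$, in the notation of Proposition~\ref{prop:density}, we set
\[
\cC(q)=\frac1{1440}\Big(\int_{\tau_-}^{\tau_+}(w\dot\mu^2)^{1/5}d\tau\Big)^5\in(0,\infty).
\]
\end{Definition}

The upper and lower bounds are both obtained by moving mass along a curve.

\begin{Lemma}\label{lem:curve}
Let $q$ be a non-constant optimal solution. Let $q^k\to q$ in $L^1$ be solutions, with field paths $t^k$, defects $F^k$ and potentials $U^k$, and let $\mu^k$ be the distribution function of $\ip{\one,t^k}$. Let $I_k\subset[\tau_-,\tau_+]$ be compact intervals, and assume the following.
\begin{itemize}
\item[(a)] $\gamma^k:I_k\to[0,T]^K$ satisfies $\ip{\one,\gamma^k(\tau)}=\tau$ and $\|\gamma^k-\gamma\|_{W^{2,\infty}(I_k)}\to0$. Its endpoints lie in the closure of the range of $t^k$, and it contains every value of $t^k$ with $\ip{\one,t^k}\in I_k$.
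\item[(b)] $\zeta=\zeta_k$ is Lipschitz on $\R$ and vanishes outside $I_k$, the function $\mu^k+\dot\zeta$ is a distribution function, $\|\dot\zeta\|_\infty\to0$, and $|\zeta|_*=o(\|\zeta\|_2)$.
\end{itemize}
Let $\tilde t$ be the path obtained by redistributing the values of $t^k$ along $\gamma^k$, so that $\ip{\one,\tilde t}$ has distribution function $\mu^k+\dot\zeta$. Then
\[
\cG(\tilde t)-\cG(t^k)=\frac12\int\zeta\,\frac{d^2}{d\tau^2}U^k(\gamma^k)\,d\tau-\Big(\frac12+o(1)\Big)\int w\zeta^2\,d\tau+o(\|\zeta\|_2)\,\|F^k(\tilde t)\|_1 .
\]
\end{Lemma}

\begin{proof}
We apply \eqref{eq:master} at $t^k$. Its first term equals $-\frac12\int\dot\zeta\,\frac d{d\tau}U^k(\gamma^k)$, which we integrate by parts.

The function $\tilde m_p-m^k_p$ equals $\dot\zeta(\tau)$ at $s=\gamma^k_p(\tau)$ and vanishes elsewhere. Hence $\|\tilde t-t^k\|_1\to0$ and
\[
\eta_p(\gamma_p^k(\tau))=-\zeta(\tau)\dot\gamma^k_p(\tau)-\int_\tau^\infty\zeta\,\ddot\gamma_p^k ,
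\]
while $\eta_p$ is constant on each side of $\gamma_p^k(I_k)$. If $g$ is smooth and $\|g_k-g\|_\infty\to0$, then
\[
|\zeta g_k|_*\le O(|\zeta|_*)+\|g_k-g\|_\infty\|\zeta\|_1=o(\|\zeta\|_2).
\]
With $g_k=\ddot\gamma^k_p$, this shows that the integral in the formula for $\eta_p$ is uniformly $o(\|\zeta\|_2)$. With $g_k=(\dot\gamma_p^k)^2$, it then shows that $|\eta|_*=o(\|\zeta\|_2)$. Since $G^k\to G$ uniformly, we also get $\sum_p\lambda_p\int G^k_p\eta_p^2=(1+o(1))\int w\zeta^2$.
\end{proof}

\begin{Proposition}\label{prop:upper}
For every non-constant optimal solution $q$, we have $\limsup_k k^4(A^{(k)}-A)\le\cC(q)$.
\end{Proposition}

\begin{proof}
We choose the nodes by equidistribution, as is classical in optimal quantization. Let $\Lambda=\int(w\dot\mu^2)^{1/5}$. Take $\tau_-=\tau_0<\dots<\tau_k=\tau_+$ such that each cell $[\tau_{i-1},\tau_i]$ contributes $\Lambda/k$ to this integral. The cell lengths are $\delta_i=\delta(\tau_i)+O(k^{-2})$, where $\delta=k^{-1}\Lambda(w\dot\mu^2)^{-1/5}$.

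Let $\zeta$ be the continuous function with $\ddot\zeta=-\dot\mu$ in each cell and
\[
\zeta(\tau_0)=\zeta(\tau_k)=0,\qquad \zeta(\tau_i)=-\tfrac1{12}(\dot\mu\delta^2)(\tau_i)\quad(0<i<k).
\]
On the $i$-th cell, $\mu+\dot\zeta$ is constant. It equals the mean of $\mu$ on the cell plus the correction $(\zeta(\tau_i)-\zeta(\tau_{i-1}))/\delta_i$. This correction is $O(k^{-2})$ on the inner cells. It is asymptotic to $-\dot\mu\delta/12$ on the first cell and to $\dot\mu\delta/12$ on the last. As $\dot\mu$ is bounded below, for large $k$ these $k$ constants are increasing and lie between $\mu(\tau_-)$ and $\mu(\tau_+-)$. So $\mu+\dot\zeta$ is a distribution function with $k+1$ atoms.

On an inner cell,
\[
\zeta(\tau)=-\tfrac12\dot\mu(\tau_i)\,\delta_i^2\,B\big((\tau-\tau_{i-1})/\delta_i\big)+O(k^{-3}),
\]
and $\zeta=O(k^{-2})$ on the two outer cells. Hence $|\zeta|_*=O(k^{-3})$ and
\[
\int w\zeta^2\sim\sum_i\frac{(w\dot\mu^2)(\tau_i)\,\delta_i^5}{720}\sim\frac{\Lambda^5}{720\,k^4}.
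\]
We apply Lemma~\ref{lem:curve} with $q^k=q$ and $\gamma^k=\gamma$. Along $\gamma$, the defect vanishes and the potential is constant. So $\cG(t)-\cG(\tilde t)\sim\cC(q)k^{-4}$. Since $\Gamma_{\tilde t}\circ\tilde t\in\cQ_k$, Proposition~\ref{prop:var} gives $A^{(k)}-A\le\cG(t)-\cG(\tilde t)$.
\end{proof}

\begin{Proposition}\label{prop:lower}
If $A^{(0)}>A$, there is a non-constant optimal solution $q$ with $\liminf_k k^4(A^{(k)}-A)\ge\cC(q)$.
\end{Proposition}

\begin{proof}
By assumption no optimal solution is constant, so $A^{(k)}\to A$ by Proposition~\ref{prop:upper}. Let $q^k\in\cQ_k$ be a solution with $\cP(q^k)=A^{(k)}$. We pass to a subsequence that realizes the lower limit and along which $q^k\to q$ in $L^1$. By Remark~\ref{rem:facts}, all moments converge uniformly, and $q$ is an optimal solution.

Fix a compact interval $I\subset(\tau_-,\tau_+)$ and $\epsilon\in(0,1)$. On $I$ we have $\mu^k\to\mu$ uniformly and $\dot\mu>0$. So the atoms of $\mu^k$ cut $I$ into cells whose maximal length tends to $0$. Let $I_k$ be the interval between the first and the last atom in $I$.

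\emph{Step 1: a curve through the values of $t^k$.} For $\tau\in I$ consider the equations
\begin{equation}\label{eq:LS}
F^k(c)=f\one,\qquad \ip{\one,c}=\tau
\end{equation}
in the unknowns $(c,f)\in\R^K\times\R$. We have $F^k\to F$ in $C^1$, and the limiting system is solved by $(\gamma(\tau),0)$. Its linearization there is
\[
(c,f)\mapsto\big((M\chi-1)c-f\one,\ \ip{\one,c}\big).
\]
This map is injective. Indeed, if $(c,f)$ is in its kernel, pairing with $\chi\dot\gamma$ gives $f=0$. Then $c$ is a multiple of the Perron vector $\dot\gamma$, and $\ip{\one,c}=0$ gives $c=0$.

By the implicit function theorem, for large $k$ the system \eqref{eq:LS} has a unique solution $(\gamma^k(\tau),f(\tau))$ in a neighbourhood of $(\gamma(\tau),0)$ of fixed size. This solution converges to $(\gamma,0)$ in $C^1(I)$.

The paths $t^k$ are monotone and $t$ is continuous, so $t^k\to t$ locally uniformly on $(0,1)$. The points $v$ with $\ip{\one,t^k(v)}\in I$ stay in a compact subset of $(0,1)$, and $F^k(t^k(v))=0$. By uniqueness, these values $t^k(v)$ lie on $\gamma^k$, and
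\begin{equation}\label{eq:zeros}
f=0\quad\text{at every atom of $\mu^k$ in $I$.}
\end{equation}
It also follows that $m_p^k(\gamma_p^k(\tau))=\mu^k(\tau)$ in the interior of $I_k$.

\emph{Step 2: higher derivatives.} Differentiating \eqref{eq:LS} shows that $(\dot\gamma^k,\dot f)$ is a smooth function of $\chi^k(\gamma^k)$. Differentiating again on $I_k$, we find
\[
(M\chi^k-1)\ddot\gamma^k-\ddot f\,\one=-M\big[(D^k-2\mu^kG^k)(\dot\gamma^k)^2\big],\qquad\ip{\one,\ddot\gamma^k}=0 .
\]
The pair $(\gamma,0)$ satisfies the limiting equations. Hence $\ddot\gamma^k\to\ddot\gamma$ and $\ddot f\to0$ uniformly on $I_k$, and assumption (a) of Lemma~\ref{lem:curve} holds.

Moreover $\ddot f=L_0^k-\mu^kL_1^k$, where $L_0^k$ and $L_1^k$ are fixed smooth functions of the moments $\chi^k,D^k,G^k$ at $\gamma^k$. By Remark~\ref{rem:facts} they converge uniformly, together with their first derivatives, to the corresponding functions $L_0,L_1$ for $q$. Pairing the limiting system with $\chi\dot\gamma$ gives
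\[
L_1=2w/\varrho,\qquad L_0=\mu L_1,\qquad\text{where}\quad\varrho=\ip{\one,\chi(\gamma)\dot\gamma}>0 .
\]
Therefore, uniformly in the interiors of the cells,
\begin{equation}\label{eq:third}
\dddot f=\dot L_0^k-\mu^k\dot L_1^k\longrightarrow\dot L_0-\mu\dot L_1=\dot\mu L_1>0 .
\end{equation}

\emph{Step 3: the improved path.} By \eqref{eq:zeros}, the minimum of $f$ over the union of the first two cells of $I_k$ is attained at an interior point $\alpha_-$ of this union. Likewise, its maximum over the last two cells is attained at an interior point $\alpha_+$. Then $\dot f(\alpha_\pm)=0$, the right limit of $\ddot f$ at $\alpha_-$ is nonnegative, and its left limit at $\alpha_+$ is nonpositive. Define
\[
\zeta=(1-\epsilon)\,\frac{\dot f}{L_1}\ \text{ on }[\alpha_-,\alpha_+],\qquad\zeta=0\ \text{ elsewhere}.
\]
For large $k$, the function $\mu^k+\dot\zeta$ is nondecreasing, for the following reasons.
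\begin{itemize}
\item In $(\alpha_-,\alpha_+)$, away from the atoms, its derivative $\ddot\zeta$ converges uniformly to $(1-\epsilon)\dot\mu>0$.
\item At an atom in $(\alpha_-,\alpha_+)$, its jump is that of $\mu^k$ multiplied by $1-(1-\epsilon)L_1^k/L_1>0$.
\item At $\alpha_-$ and at $\alpha_+$, the jump of $\dot\zeta$ is nonnegative.
\end{itemize}
From now on, norms of $f$ are taken on $[\alpha_-,\alpha_+]$. By \eqref{eq:zeros} and the Cauchy--Schwarz inequality, $\|f\|_\infty=o(\|\dot f\|_2)$. Integration by parts gives $|\zeta|_*=O(\|f\|_\infty)$, and $\|\dot\zeta\|_\infty\to0$ by Step 2. So assumption (b) of Lemma~\ref{lem:curve} holds. Also $\|F^k(\tilde t)\|_1=O(\|f\|_\infty)$, by \eqref{eq:LS}.

\emph{Step 4: the gain.} We have $\frac d{d\tau}U^k(\gamma^k)=\varrho^kf$, where $\varrho^k=\ip{\one,\chi^k(\gamma^k)\dot\gamma^k}$ converges uniformly to $\varrho$ and has a bounded derivative. Lemma~\ref{lem:curve} gives
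\[
A^{(k)}-A\ge\cG(\tilde t)-\cG(t^k)=\frac12\int(\varrho\zeta\dot f-w\zeta^2)+o(\|\dot f\|_2^2)
=\big(1-\epsilon^2+o(1)\big)\int_{\alpha_-}^{\alpha_+}\frac{w\,\dot f^2}{2L_1^2}.
\]
There are at most $k$ cells contained in $[\alpha_-,\alpha_+]$. Let $\delta_i$ be their lengths and $\tau_i$ their right endpoints. We apply \eqref{eq:720} to $\dot f$ on each of them, using \eqref{eq:third}, and then H\"older's inequality:
\[
A^{(k)}-A\ge\frac{1-\epsilon^2+o(1)}{1440}\sum_i(w\dot\mu^2)(\tau_i)\,\delta_i^5
\ge\frac{1-\epsilon^2+o(1)}{1440\,k^4}\Big(\sum_i(w\dot\mu^2)^{1/5}(\tau_i)\,\delta_i\Big)^5 .
\]
The last sum converges to $\int_I(w\dot\mu^2)^{1/5}$. We conclude by letting $\epsilon\downarrow0$ and $I\uparrow(\tau_-,\tau_+)$.
\end{proof}

\begin{Theorem}\label{thm:large}
For the model of Definition~\ref{def:model}, exactly one of the following holds.
\begin{itemize}
\item[(i)] $A^{(k)}=A$ for every $k\ge0$.
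\item[(ii)] $A^{(k)}>A$ for every finite $k$, no optimal solution is constant, and
\[
\lim_{k\to\infty}k^4\big(A^{(k)}-A\big)=\min_{q\text{ optimal}}\cC(q)\in(0,\infty).
\]
\end{itemize}
If $x=0$, then (ii) holds if and only if $\beta>\beta_c$. For general $x$, (ii) holds whenever, for the field $c$ of every constant solution, the matrix $\big(M_{pr}\,\E\cosh^{-4}(g\sqrt{c_r})\big)_{p,r}$ has spectral radius larger than $1$. Here $g$ is standard Gaussian.
\end{Theorem}

\begin{proof}
If $A^{(0)}=A$, then (i) holds by Proposition~\ref{prop:var}. Otherwise no optimal solution is constant. Propositions~\ref{prop:upper} and~\ref{prop:lower} then give the limit and show that the minimum is attained. The sequence $A^{(k)}$ is nonincreasing, so $A^{(k)}>A$ for all finite $k$. The last two statements follow from Corollary~\ref{cor:betac} and Proposition~\ref{prop:nogap}, since $\chi_r(c_r)=\E\cosh^{-4}(g\sqrt{c_r})$ for a constant path.
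\end{proof}

\subsection{Near the critical point}\label{sec:crit}

In this subsection $x=0$ and $\beta>\beta_c$, so that $\tau_-=0$ and $\gamma(0)=0$ for every optimal solution.

\begin{Lemma}\label{lem:U}
The potential of an optimal solution attains its maximum over $[0,T]^K$ at every point of $\gamma$.
\end{Lemma}

\begin{proof}
Since $U$ is constant on $\gamma$, it is enough to show that any maximizer $c$ lies on $\gamma$. The derivative $\partial_pU$ has the sign of $F_p$. Also $F_p\ge0$ when $c_p=0$, and $F_p<0$ when $c_p=T$. Hence $F(c)=0$.

Let $\tau$ be the largest parameter with $\gamma(\tau)\le c$, and suppose that $y=c-\gamma(\tau)\ne0$. We have $y=M(\Gamma(c)-\Gamma(\gamma(\tau)))$, so $y>0$ by irreducibility. This forces $\tau=\tau_+$. For $s>\gamma_p(\tau_+)$ we have $m_p=1$ and $z=b=\tanh$, so $a=0$ and $\chi_p'<0$ by \eqref{eq:Phibar}. Thus $y=M\bar\chi y$ with $\bar\chi<\chi(\gamma(\tau_+))$. This is impossible, because $M\chi(\gamma(\tau_+))$ has Perron eigenvalue $1$.
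\end{proof}

\begin{Theorem}\label{thm:critical}
Consider the model of Definition~\ref{def:model} with $x=0$, and let $S_j=\sum_p\lambda_p\omega_p^j$. For every fixed integer $k\ge0$, as $\varepsilon=\beta^2/\beta_c^2-1\downarrow0$,
\[
A^{(k)}-A=\big(1+o(1)\big)\,\frac{S_2^5S_4^2}{720\,S_3^6}\;\frac{\varepsilon^5}{(2k+1)^4}.
\]
\end{Theorem}

\begin{proof}
We keep $T$ fixed and choose an optimal solution, with field path $t$, for each $\varepsilon$.

\emph{Step 1: the optimal solution.} By Corollary~\ref{cor:betac}, $t=O(\varepsilon)$. For $s=O(\varepsilon)$, every moment is therefore within $O(\varepsilon)$ of its value for $u=\log\cosh$ at $y=0$. So $\chi_p$ and $G_p$ are $1+O(\varepsilon)$, and $\dot\gamma=\omega+O(\varepsilon)$. Also $D_p(0)=0$ and $D_p'=\E_s[C''^2-6mCC'^2]=4+O(\varepsilon)$. By \eqref{eq:mu},
\[
\mu(\tau)=\sigma\tau+O(\varepsilon^2)\ \text{ on }[0,\tau_+),\qquad\text{where}\quad\sigma=2S_4/S_3 .
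\]
At $s=\gamma_p(\tau_+)$ we have $C=1-u'^2$, so $\chi_p=1-2\Gamma_p+\E_s[u'^4]=1-2\omega_p\tau_++O(\varepsilon^2)$. Pairing $\dot\gamma=M\chi\dot\gamma$ with $\omega$ gives $\ip{\omega,\dot\gamma}=(1+\varepsilon)\ip{\omega,\chi\dot\gamma}$. At $\tau_+$ this yields
\[
\tau_+=\frac{S_2}{2S_3}\,\varepsilon+O(\varepsilon^2).
\]
The claim is therefore equivalent to
\begin{equation}\label{eq:target}
A^{(k)}-A\sim\frac12\sum_p\lambda_p\mathcal E_p,\qquad\text{where}\quad \mathcal E_p=\frac{\omega_p^3\,\sigma^2\,\tau_+^5}{720\,(k+\frac12)^4}.
\end{equation}
Let $\tilde t=O(\varepsilon)$ be a path. Then $\eta$ is supported on an interval of length $O(\varepsilon)$, so $|\eta|_*=O(\sqrt\varepsilon\,\|\eta\|_2)$. If moreover $\|F(\tilde t)\|_1=O(|\eta|_*)$, then \eqref{eq:master} becomes
\begin{equation}\label{eq:near}
\cG(t)-\cG(\tilde t)=\frac12\int_0^1\big[U(t)-U(\tilde t)\big]dv+\Big(\frac12+o(1)\Big)\sum_p\lambda_p\|\eta_p\|_2^2 .
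\end{equation}

\emph{Step 2: upper bound.} Let $\delta=\tau_+/(k+\frac12)$ and $\tau_*=\tau_+-\sigma\delta^2/12$. For $0\le\tau<\tau_*$ put $\tilde\mu(\tau)=\sigma\delta\lfloor\tau/\delta+\frac12\rfloor$, and put $\tilde\mu=1$ from $\tau_*$ on. This distribution function has $k+1$ atoms. Let $\tilde t$ be the corresponding path on $\gamma$, so that $F(\tilde t)=0$ and $U(\tilde t)=U(t)$. With $\{\cdot\}$ denoting the fractional part,
\[
\eta_p(\gamma_p(\tau))=\int_\tau^{\tau_+}(\tilde\mu-\mu)\dot\gamma_p=\tfrac12\omega_p\sigma\delta^2B\big(\{\tau/\delta+\tfrac12\}\big)+O(\varepsilon^3)\qquad(0\le\tau\le\tau_*).
\]
On $[\tau_*,\tau_+]$, which has length $O(\varepsilon^2)$, we have $\eta_p=O(\varepsilon^2)$. The mean of $B^2$ is $\frac1{180}$ on $[\frac12,1]$ as well as on $[0,1]$. Hence $\|\eta_p\|_2^2\sim\mathcal E_p$. Proposition~\ref{prop:var} and \eqref{eq:near} give the upper bound in \eqref{eq:target}.

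\emph{Step 3: lower bound.} Let $\tilde t$ be the field path of a solution in $\cQ_k$ that attains $A^{(k)}$. Then $\tilde t=O(\varepsilon)$ by Corollary~\ref{cor:betac}, and $F(\tilde t)=M(\Gamma_t-\Gamma_{\tilde t})(\tilde t)=O(|\eta|_*)$ by Lemma~\ref{lem:exp}. So \eqref{eq:near} and Lemma~\ref{lem:U} give
\[
A^{(k)}-A\ge\Big(\frac12+o(1)\Big)\sum_p\lambda_p\|\eta_p\|_2^2 .
\]
In particular $\|\eta_p\|_2^2=O(\varepsilon^5)$, by Step 2.

Fix $p$ and let $l=\min\{\sup\tilde t_p,\gamma_p(\tau_+)\}$. On $(l,\gamma_p(\tau_+))$ we have $\eta_p'=m_p-1\le-\frac12$. Hence $(\gamma_p(\tau_+)-l)^3\le48\|\eta_p\|_2^2$, and so $l\sim\omega_p\tau_+$. On $[0,l]$,
\[
\eta_p(s)=\eta_p(0)+\frac{\sigma s^2}{2\omega_p}-\int_0^s\tilde m_p+O(\varepsilon^3).
\]
The function $\tilde m_p$ vanishes before its first jump and has at most $k$ jumps in $[0,l)$. So the even extension of $\int_0^s\tilde m_p$ to $[-l,l]$ is piecewise affine, with at most $2k+1$ pieces. Applying \eqref{eq:720} on each piece and then H\"older's inequality, we get
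\[
\|\eta_p\|_2^2\ge\big(1+o(1)\big)\,\frac12\,\frac{\sigma^2}{\omega_p^2}\,\frac{(2l)^5}{720\,(2k+1)^4}=\big(1+o(1)\big)\mathcal E_p .
\]
This proves \eqref{eq:target}.
\end{proof}

\begin{Corollary}
Consider the MSK model of \cite{AAAF}, with any depth $K\ge2$ and any positive layer proportions. For $\beta>\beta_c$, the 1RSB expression \eqref{eq:1rsb} is strictly larger than $A$, for every $\theta\in(0,1)$ and every solution of its self-consistency equations. Moreover,
\[
\lim_{\beta\downarrow\beta_c}\frac{A^{(1)}-A}{A^{(0)}-A}=\frac1{81}.
\]
For $K=2$ we have $\beta_c^2=1/(2\sqrt{\lambda_1\lambda_2})$ and, as $\beta\downarrow\beta_c$,
\[
A^{(k)}-A\sim\frac{2\lambda_1\lambda_2}{45\,(\sqrt{\lambda_1}+\sqrt{\lambda_2})^6}\;\frac{(\beta^2/\beta_c^2-1)^5}{(2k+1)^4}.
\]
\end{Corollary}

\begin{proof}
Combine Remark~\ref{rem:source} with Theorems~\ref{thm:large} and~\ref{thm:critical}. For $K=2$, $\omega_p$ is proportional to $\lambda_p^{-1/2}$, and the ratio $S_2^5S_4^2/S_3^6$ does not depend on the normalization of $\omega$.
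\end{proof}

\section{Conclusions}

We have determined the accuracy of finite replica symmetry breaking for layered Sherrington--Kirkpatrick models with binary spins and zero or centred Gaussian fields. Whenever the RS value is not exact, no finite number of steps is, and the error after $k$ steps is asymptotic to a positive constant times $k^{-4}$. Without fields and near the critical point, we obtained the leading term of the error for each $k$. The architecture enters this term only through $\beta_c$ and three moments of the Perron vector.

Some questions are not addressed here. Deterministic fields are outside the scope of both Proposition~\ref{prop:CIM} and Lemma~\ref{lem:shape}. We have not proved that the optimal solution is unique, which is why a minimum appears in Theorem~\ref{thm:large}. Our description of the order parameter concerns the variational problem, and we make no claim on the overlap law at finite $N$. Finally, it would be natural to carry out the same analysis for the deep Hopfield network of \cite{AAAF}.

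\begin{thebibliography}{99}

\bibitem{AAAF} E. Agliari, L. Albanese, F. Alemanno, A. Fachechi, \emph{Pattern recognition in Deep Boltzmann machines}, arXiv:2106.08978.

\bibitem{ABCM} D. Alberici, A. Barra, P. Contucci, E. Mingione, \emph{Annealing and replica-symmetry in Deep Boltzmann Machines}, arXiv:2001.07714.

\bibitem{ACM} D. Alberici, P. Contucci, E. Mingione, \emph{Deep Boltzmann machines: rigorous results at arbitrary depth}, arXiv:2004.04495.

\bibitem{AL} P. M. Aronow, P. Lopatto, \emph{Replica symmetry breaking at arbitrary depth}, arXiv:2609.05317.

\bibitem{AC} A. Auffinger, W.-K. Chen, \emph{On properties of Parisi measures}, Probab. Theory Related Fields 161 (2015).

\bibitem{BS} E. Bates, Y. Sohn, \emph{Balanced multi-species spin glasses}, arXiv:2507.06522.

\bibitem{BM} J. Boursier, J.-C. Mourrat, \emph{Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350.

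\bibitem{CIM0} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{The convex structure of the Parisi formula for multi-species spin glasses}, arXiv:2508.06397.

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.

\bibitem{Genovese} G. Genovese, \emph{Minimax formula for the replica symmetric free energy of deep restricted Boltzmann machines}, arXiv:2005.09424.

\bibitem{Ho} F.-H. Ho, \emph{A concavity theorem for the Parisi PDE}, arXiv:2606.15432.

\bibitem{JT} A. Jagannath, I. Tobasco, \emph{A dynamic programming approach to the Parisi functional}, Proc. Amer. Math. Soc. 144 (2016).

\bibitem{JK} V. Jani\v s, A. Kl\'\i\v c, \emph{Hierarchical solutions of the Sherrington--Kirkpatrick model: exact asymptotic behavior near the critical temperature}, Phys. Rev. B 74 (2006).

\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756, version dated October 6, 2026.

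\bibitem{LopField} P. Lopatto, \emph{Parisi measure of the Sherrington--Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{OSS} R. Oppermann, M. J. Schmidt, D. Sherrington, \emph{Double criticality of the Sherrington--Kirkpatrick model at $T=0$}, Phys. Rev. Lett. 98 (2007).

\bibitem{Parisi} G. Parisi, \emph{The order parameter for spin glasses: a function on the interval $0$--$1$}, J. Phys. A 13 (1980).

\bibitem{Pei} Y. R. Pei, \emph{Upper deviations of the Sherrington--Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures}, arXiv:2610.06480.

\bibitem{Zhou} Y. Zhou, \emph{Existence of full replica symmetry breaking for the Sherrington--Kirkpatrick model at low temperature}, Comm. Pure Appl. Math. 79 (2026).

\end{thebibliography}

\end{document}
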